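# Which Deterministic Context-Free Languages Can a Saturated LSTM Recognize?

Claude

*Autonomous unpublished manuscript*

## Abstract

An LSTM with saturated gates is a kind of counter machine. It recognizes $a^nb^n$, and it fails on palindromes because it has too few configurations. We locate the boundary for all deterministic context-free languages. Such a language is recognized in real time by a saturated LSTM with rational weights and identity output activation if and only if it has subexponentially many residuals and avoids one pattern, which we call a *fork*. For languages accepted without $\varepsilon$-moves the same holds with a finite-precision tanh output activation, and for visibly pushdown languages the first condition suffices alone. Forks are a limitation of the architecture and not of its memory: every deterministic context-free language with subexponentially many residuals is recognized by a ReLU RNN with $O(\log n)$-bit states.

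## 1 Introduction

Weiss, Goldberg and Yahav (2018) explained the strength of the LSTM by its ability to count when its gates saturate. They noted that counting handles some context-free languages and not others, and suggested that this matters for linearized parse trees. Merrill (2019, 2020) and Merrill et al. (2020) formalized the saturated LSTM and bounded its memory. Suzgun et al. (2019) found that trained LSTMs learn one kind of bracket but not two. These results leave open *which* pushdown languages counting can handle.

The usual negative argument compares sizes. Counters reach polynomially many configurations on inputs of length $n$, while palindromes need exponentially many. This is not the only obstruction. With bits $s_i\in\{0,1\}$ and $m=\sum_i(1+s_i)n_i$, consider

$$L_{\rm before}=\{s_1a^{n_1}\cdots s_ka^{n_k}b^m\},\qquad L_{\rm after}=\{a^{n_1}s_1\cdots a^{n_k}s_kb^m\}.$$

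Both are deterministic context-free languages (DCFLs), and both need only $O(\log n)$ bits of memory. One counter recognizes the first. We show that no saturated LSTM recognizes the second.

Our main result is that among DCFLs **these two obstructions are the only ones** for the saturated LSTM with identity output activation. When neither occurs, the stack can be replaced by LSTM counters, with one update per input symbol. We also show that the second obstruction disappears once one counter can be copied to another.

The closest earlier results concern weaker machines or smaller language classes. Jančar and Šíma (2021) give a pattern present in every non-regular DCFL. For visibly pushdown languages, Bárány, Löding and Serre (2006) study when the stack height can replace the stack, and Ganardi (2019) classifies memory in the sliding-window model. On the network side, Merrill et al. (2026) simulate counter machines by log-precision RNNs with ReLU feed-forward updates.

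## 2 The RNN Models

A network reads one one-hot symbol per step and accepts according to a Boolean combination of linear threshold tests on its state. All weights are rational, and a single network must be correct on inputs of every length.

**Saturated LSTM.** The update is

$$c_t=f_t\circ c_{t-1}+i_t\circ\tilde c_t,\qquad h_t=o_t\circ g(c_t),$$

with $c_0$ integral. The gates $f_t,i_t,o_t$ are $0/1$ thresholds of affine functions of $(x_t,h_{t-1})$, and the candidate $\tilde c_t$ is the sign of such a function. As in Weiss et al., there are two choices of $g$: the identity, or tanh, which we round to a fixed number of bits.

**Linear-candidate LSTM.** This is the same model with $g$ the identity and with no sign applied to $\tilde c_t$.

**IRNN.** The update is $h_t=\max(0,Wx_t+Uh_{t-1}+b)$.

A network has *logarithmic precision* if, after $n$ symbols, every state entry is a binary number with $O(\log n)$ digits, counting both sides of the point.

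## 3 Two Limits of Counting

**Reset machines.** A *reset machine* has a finite control and finitely many integer counters. On each symbol it changes state and applies $c:=c+d$ or $c:=d$ to each counter. Its moves and its acceptance may depend on the signs of finitely many fixed integer affine forms in the counters. Every saturated LSTM is a reset machine, for either $g$ and any number of layers: the cells are the counters, and the control stores the output gates.

**Copy machines.** A *copy machine* has nonnegative counters and zero tests. Its instructions are $c_i:=c_j+d$ and $c_i:=d$.

**Growth.** The *residual* of a word $w$ is $\{z:wz\in L\}$. Let $\gamma_L(n)$ count the residuals of words of length at most $n$. We call $L$ *thin* if

$$\liminf_{n\to\infty}\frac{\log\gamma_L(n)}{n}=0 .$$

Any deterministic one-pass recognizer of a language that is not thin uses $\Omega(n)$ bits on some prefix of length at most $n$.

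**Forks.** A *fork* of $L$ consists of words $x,u,v_0,v_1$ with the following property. For all $k$ and all bits $s_1,\dots,s_k$, the words

$$x\,u^{n_1}v_{s_1}\cdots u^{n_k}v_{s_k}\qquad\text{and}\qquad x\,u^{n'_1}v_{s_1}\cdots u^{n'_k}v_{s_k}$$

have different residuals whenever $\sum n_i=\sum n_i'$ and $\sum s_in_i\ne\sum s_in'_i$.

Informally, the recognizer must keep a total, and it learns whether a run counts only after the run has ended. The language $L_{\rm after}$ has the fork $x=\varepsilon$, $u=a$, $v_s=s$. The pattern is a relative of the forks that prevent a transducer from being multi-sequential (Choffrut and Schützenberger, 1986; Jecker and Filiot, 2015).

**Proposition 1.** *A language recognized by a reset machine has polynomial growth and no fork.*

The proof is in Appendix A.

## 4 RNNs as Pushdown Recognizers

**LSTM.** For DCFLs, Proposition 1 has a converse.

**Theorem 1.** *For a DCFL $L$, the following are equivalent.*

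1. *A one-layer saturated LSTM with $g$ the identity recognizes $L$.*
2. *A reset machine recognizes $L$.*
3. *$L$ is thin and has no fork.*

*If $L$ has a deterministic pushdown automaton without $\varepsilon$-moves, these are also equivalent to recognition by a saturated LSTM with rounded tanh.*

Linearized trees are usually modeled by visibly pushdown languages (Alur and Madhusudan, 2004), in which the input symbol dictates whether to push or pop. For these, size is the only obstruction.

**Corollary 1.** *For either choice of $g$, a visibly pushdown language is recognized by a saturated LSTM if and only if it is thin.*

**IRNN.** Networks that can copy a counter are not troubled by forks.

**Theorem 2.** *For a DCFL $L$, the following are equivalent.*

1. *$L$ is thin.*
2. *A copy machine recognizes $L$.*
3. *A linear-candidate LSTM of logarithmic precision recognizes $L$.*
4. *An IRNN of logarithmic precision recognizes $L$.*

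Determinism is needed here. The complement of $\{w_1\#\cdots w_m\#: w_1=\varepsilon,\ w_{i+1}\in w_i^R\{a,b\}\}$ is context-free and has growth $2^{\Theta(\sqrt n)}$.

**Plan of the proofs.** In Theorem 1, the implications $1\Rightarrow2\Rightarrow3$ come from Section 3. In Theorem 2, each of items 2–4 gives polynomial growth. It remains to build the recognizers.

The difficulty is that an automaton for a thin language may still use exponentially many stacks. Appendix B shows that every stack splits into boundedly many stretches, each of which matters only through finite information and an additive integer weight. Appendix C maintains an equivalent stack using counters, first with copying and then, if there is no fork, with resets alone. Appendix D turns the machines into networks.

**Summary.** Any DCFL that can be recognized deterministically in one pass with $o(n)$ bits, however slowly, is recognized in real time by an IRNN of logarithmic precision. The saturated LSTM with $g$ the identity recognizes exactly the fork-free ones among these. The language $L_{\rm after}$ separates the two classes.

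## 5 Conclusions

On deterministic context-free languages, the counting mechanism of the LSTM has an exact description. Compared with an arbitrary deterministic one-pass recognizer of sublinear memory, it lacks only the ability to copy a counter. Removing the squashing of the candidate supplies that ability.

Our results concern expressiveness, and the lower bound concerns saturated gates. We make no claim about training or about unsaturated LSTMs. We also leave open whether rounded tanh suffices in Theorem 1 when $\varepsilon$-moves are needed.

# Appendix

## A Impossibility of Forks

We prove Proposition 1. The counters are $O(n)$ after $n$ symbols, so growth is polynomial. Suppose that $x,u,v_0,v_1$ is a fork, and call the words $u^nv_s$ *pieces*.

**Profiles.** Take a finite set $\Lambda$ of linear forms that contains the counters and the linear parts of the tests, and is closed under setting coefficients to zero. The *profile* of a configuration consists of its state and the values of these forms. Profiles lie in the compact space $Q\times(\mathbb Z\cup\{\pm\infty\})^\Lambda$.

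Each symbol acts continuously on this space. Indeed, the instruction is locally constant, and the new value of a form is the old value of a form in $\Lambda$ plus a constant.

Consider the closure of the profiles reached on $x$ followed by pieces. Inside it, choose a minimal nonempty closed set $\Omega$ that is invariant under all pieces. Every orbit in $\Omega$ is dense in $\Omega$.

**An isolated profile.** Let $B$ be the set of counters that are infinite throughout $\Omega$. No piece read from $\Omega$ resets a counter in $B$, since that counter would become finite.

Call the counters outside $B$, and the forms of $\Lambda$ supported in $B$, *tracked*. On $\Omega$, a finite tracked quantity stays finite under pieces. Finiteness is an open condition and orbits are dense. So at some $\theta\in\Omega$, every tracked quantity that is finite anywhere in $\Omega$ is finite.

The state and all tracked quantities are constant on a neighborhood of $\theta$ in $\Omega$. There they determine the other forms, each of which is a tracked form plus a combination of finite counters. Hence $\theta$ is isolated in $\Omega$.

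It follows that every point of $\Omega$ is sent to $\theta$ by some product of pieces. By continuity and compactness, finitely many such products suffice for all of $\Omega$.

**Two indistinguishable inputs.** Choose $\rho_{n,s}$ in this finite set so that $\lambda_{n,s}=u^nv_s\rho_{n,s}$ leads from $\theta$ to $\theta$. Let $d_{n,s}\in\mathbb Z^B$ be the total increment along this run. The two runs for a given $n$ share the prefix $u^n$, so $d_{n,1}-d_{n,0}$ is bounded.

By the pigeonhole principle, there are $n\neq m$ with $\rho_{n,s}=\rho_{m,s}$ for both $s$ and with

$$d_{n,0}+d_{m,1}=d_{m,0}+d_{n,1}.$$

Take an actual configuration, reached on $x$ followed by pieces, whose profile is very close to $\theta$. It agrees with $\theta$ on the state and on the counters outside $B$. It also executes the same instructions as $\theta$ on both $\lambda_{n,0}\lambda_{m,1}$ and $\lambda_{m,0}\lambda_{n,1}$.

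These two words therefore lead to the same configuration. They have the same bits and the same total exponent, but different weighted sums. This contradicts the fork. ∎

## B The Stack of a Thin Language

Throughout Appendices B and C, $L$ is a thin DCFL over $\Sigma$.

### B.1 Normal form

Every DCFL has a deterministic pushdown automaton that reads its whole input and whose $\varepsilon$-moves only pop (see Hopcroft and Ullman, 1979, Ch. 10). Keeping the top symbol in the control gives two kinds of states.

- A *reading* state consumes a symbol and pushes at most one letter, without inspecting the stack.
- A *popping* state makes an $\varepsilon$-move $pX\to q$. It never meets an empty stack in a run.

Acceptance depends on the reading state reached after the input. If the original automaton has no $\varepsilon$-moves, every pop leads to a reading state. Stacks are words over $\Gamma$, written top first, and $L(py)$ is the language accepted from the configuration $py$.

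Let each letter $X$ also record the state $\mathrm{hi}(X)$ entered when it was pushed, and the state $\mathrm{lo}(X)$ entered when the letter beneath it was pushed. Let each state $p$ remember the value of $\mathrm{hi}$ on the top letter, denoted $\mathrm{en}(p)$. In both cases, use the initial state $q_0$ when there is no such letter. Delete the states and letters that never occur.

There are then fixed input words $I(X)$ and $I(p)$ with

$$\mathrm{lo}(X)\xrightarrow{I(X)}\mathrm{hi}(X)\,X,\qquad \mathrm{en}(p)\xrightarrow{I(p)}p .$$

Put $I(X_n\cdots X_1)=I(X_1)\cdots I(X_n)$. The reachable configurations are exactly those in which adjacent records match, and such a configuration $py$ is reached by the input $I(y)I(p)$.

### B.2 Terms and flats

A *term* over a finite set $V$ of variables is a possibly infinite tree. Each inner node has a label $0$ or $1$ and one child per symbol of $\Sigma$. Each leaf is a variable. Terms without variables are languages, and $\mathbb L$ denotes the set of them. Distinct terms define distinct functions $\mathbb L^V\to\mathbb L$.

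A *substitution* is a map $\mathbb L^V\to\mathbb L^{V'}$ given by a tuple of terms. It is injective exactly when every variable occurs. A *flat* is the solution set in $\mathbb L^V$ of a family of equations between terms. Intersections of flats are flats, and so are preimages of flats under substitutions.

The next lemma is the variable elimination used for pushdown equivalence by Sénizergues (2001) and Jančar (2021).

**Lemma 1.** *A nonempty flat $F\ne\mathbb L^V$ is the graph of a substitution defined on $\mathbb L^J$, for some $J\subsetneq V$. A chain of nonempty flats in $\mathbb L^V$ has at most $|V|$ strict inclusions.*

*Proof.* Take a defining equation with different sides, and a first position where they differ. As $F$ is nonempty, this is not a clash of two labels. So an equation $q=H$ holds on $F$, where $q$ is a variable and $H\ne q$.

Substituting $H$ for $q$ repeatedly gives an equivalent equation $q=H^\infty$, in which $q$ does not occur on the right. Eliminate $q$ and apply induction.

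Projection to $J$ identifies the flats inside $F$ with the flats of $\mathbb L^J$. The second claim follows by induction too. ∎

In particular, every set has a finite subset with the same *span*, meaning the smallest flat containing it. Two substitutions that agree on a set agree on its span.

Finite unions of flats are the closed sets of a Noetherian topology, in which substitutions are continuous. Irreducible closed sets are flats, and every closed set has finitely many irreducible components.

**Stacks as substitutions.** For a state $q$ and a stack word $y$, let $\tau_y(q)$ be the term describing the runs from $qy$. Its labels record acceptance, and it has a leaf $q'$ wherever the last letter of $y$ is popped into state $q'$. Then $L(qyy')$ is obtained from $\tau_y(q)$ by substituting $L(q'y')$ for each $q'$. Write $V\!\cdot y$ for the set of variables occurring in the terms $\tau_y(q)$, $q\in V$.

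A cut $px\,|\,y$ of a reachable configuration has a *vertex* $(r,V)$. Here $r$ is the value of $\mathrm{hi}$ on the top of $y$ (or $q_0$ if $y$ is empty), and $V=\{p\}\cdot x$. The cut also has a *point* $(L(qy))_{q\in V}$.

For each vertex $(r,V)$ and each letter $X$ with $\mathrm{hi}(X)=r$, draw an edge labeled $X$ from $(\mathrm{lo}(X),V\!\cdot X)$ to $(r,V)$. The edge acts by the injective substitution $(\tau_X(q))_{q\in V}$. Paths thus read stacks from the bottom up. We write products of paths as compositions of maps.

We work in the disjoint union of the spaces $\mathbb L^V$, one for each vertex. Let $O$ be the set of points of cuts. Edges map $O$ into $O$.

Fix one top part $px$ for each vertex. Then $L(pxy)$ determines the point of $px\,|\,y$. So for some constant $K$:

$$\text{stacks of height at most } n \text{ give at most } \gamma_L(Kn+K) \text{ points at each vertex.}\tag{1}$$

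### B.3 A finite graph of flats

We use irreducible components as automaton states, an idea taken from the linear hull of Bell and Smertnig (2021).

For a set $W$ at a vertex, let $Y(W)$ be the closure of the union of its images under all paths, including the empty path. If $O\cap W$ is dense in $W$, then $O$ is dense in each component of $Y(W)$.

For each point $z$ of a cut with $y$ empty, choose as an initial node a component of $Y(\{z\})$ containing $z$. From a node $C$ and an edge $u$, move to a chosen component $D$ of $Y(uC)$ containing $uC$. Then $Y(D)=Y(uC)\subseteq Y(C)$.

This graph is finite. Otherwise König's lemma would give an infinite path of distinct nodes. Along it $Y$ is eventually constant, and a closed set has only finitely many components.

**Lemma 2.** *If the transition $C\xrightarrow{u}D$ lies on a cycle, then $uC$ is dense in $D$.*

*Proof.* Let $Z$ be the closure of $uC$. It is an irreducible flat. Suppose that $Z\neq D$. We will produce exponentially many points by moving them either into $Z$ or out of it.

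Because of the cycle, $Y(C)=Y(D)=Y(Z)=:Y$. Let $W\subseteq D$ satisfy $Y(W)=Y$, and let $E$ be a component of $Y$. Every path $s$ maps $D$ into some component, and the other components do not cover $E$. So the sets $sW$ with $sD\subseteq E$ have dense union in $E$.

Let $S$ be the monoid of closed paths mapping $D$ into $D$. Applying the observation to $(W,E)=(D,C)$ and to $(Z,D)$ gives:

- the sets $\alpha D$ with $\alpha\in S$ and $\alpha D\subseteq Z$ have dense union in $Z$;
- the sets $\beta Z$ with $\beta\in S$ have dense union in $D$.

*Step 1: a flat to avoid.* For an ultrafilter $p$ on $S$ and a flat $F\subseteq D$, put

$$p^{-1}F=\{z\in D:\ \alpha z\in F\text{ for $p$-most }\alpha\}.$$

Using a finite spanning subset, we see that $W\subseteq p^{-1}F$ holds exactly when $p$-most $\alpha$ map the span of $W$ into $F$. In particular, $p^{-1}F$ is a flat.

Define the product $qp$ by declaring $T\in qp$ if and only if $\{\alpha:\{\beta:\beta\alpha\in T\}\in q\}\in p$. It is associative, it is continuous in $p$, and $(qp)^{-1}F=p^{-1}q^{-1}F$. The set

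$$P=\{p:\ p^{-1}F\ne D\text{ for every flat }F\subsetneq D\}$$

is closed, and it is a semigroup.

Choose an ultrafilter $a$ containing $\{\alpha:\alpha D\subseteq Z,\ \alpha D\not\subseteq F\}$ for every flat $F\not\supseteq Z$. Choose an ultrafilter $b$ containing $\{\beta:\beta Z\not\subseteq F\}$ for every flat $F\subsetneq D$. Both families have the finite intersection property, by the two density statements and irreducibility. Then $a^{-1}Z=D$ and $b,\,ba\in P$.

Take a minimal closed right ideal $R$ of $P$. For each $x\in R$ the set $xP$ is a closed right ideal, so $xP=R$. By the Ellis–Numakura lemma, a compact Hausdorff semigroup whose product is continuous on one side has an idempotent (Hindman and Strauss, 2012, Ch. 2). So $R$ contains an idempotent $f$. Since $R=fP$, we have $fx=x$ for all $x\in R$.

Put $x=fb$. Both $x$ and $xa$ lie in $R$, so $x=xac$ and $f=xx'$ for some $c,x'\in P$. With $e=x'x\in P$ and $p=ac$ we obtain

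$$ee=e,\qquad ep=e,\qquad p^{-1}Z=D.$$

Hence $B=e^{-1}Z$ is a proper flat of $D$, and $e^{-1}B=p^{-1}B=B$.

*Step 2: finitely many maps.* Let $h\geq1$ bound the number of strict inclusions in Lemma 1. Suppose that $q^{-1}F=B$, and choose $\alpha_1,\alpha_2,\dots$ successively as follows.

At stage $i$, consider all intersections of the earlier flats $\alpha_j^{-1}F$, including the empty intersection $D$. From each one not contained in $B$, pick a point outside $B$. Require $\alpha_i$ to send these finitely many points outside $F$, as $q$-most maps do.

Now let $z\in D\setminus B$. Intersecting, in order, those flats $\alpha_i^{-1}F$ that contain $z$ gives a strictly decreasing chain. So $\alpha_iz\in F$ for at most $h$ indices.

Apply this to $(q,F)=(p,B)$, and then simultaneously to $(e,B)$ and $(e,Z)$. We obtain $\alpha_1,\dots,\alpha_{6h}$, all mapping $D$ into $Z$, and $\beta_1,\dots,\beta_{6h}$. Each $z\in D\setminus B$ has $\alpha_iz\in B$ for at most $h$ indices, and $\beta_jz\in B\cup Z$ for at most $2h$ indices.

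*Step 3: counting.* Let $T\subseteq D\setminus B$ be finite. By averaging, some $\alpha_i$ sends at least $5/6$ of $T$ into $Z\setminus B$, and some $\beta_j$ sends at least $4/6$ of $T$ outside $B\cup Z$. The maps are injective, so together they give at least $\frac32|T|$ points outside $B$.

Start from one point of $O$ in $D\setminus B$, which exists by density. Iterating gives $(3/2)^n$ points from stacks of height $O(n)$. By (1), this contradicts thinness. ∎

### B.4 Loops almost commute

Fix a strongly connected part of the graph of flats, and regard its paths as maps between its nodes. They cancel on the left because they are injective, and on the right by Lemma 2.

A loop at $C$ is determined by its values on a finite spanning subset of $O\cap C$. So by (1) and thinness, for any loops $s,t$ at $C$, two distinct words of equal length in $s,t$ define the same map. Cancelling their common prefix gives $s\alpha=t\beta$, where $\alpha,\beta$ are words in $s,t$. Thus every semigroup of loops at $C$ has common right multiples. So do any two paths with the same target, since both extend to loops there.

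Ore's theorem states that a cancellative category with common right multiples embeds in a groupoid of fractions $\pi\pi'^{-1}$ (Dehornoy et al., 2015, Ch. II). Let $S$ now denote the monoid of loops at $C$, and let $G$ be its group of fractions.

**Lemma 3.** *$G$ has a subgroup of finite index isomorphic to some $\mathbb Z^k$.*

*Proof.* We use the following fact twice. If a semigroup generating a group meets only finitely many left cosets of a subgroup, then the subgroup has finite index. Indeed, the semigroup permutes those cosets, and hence so does the group.

Identify $C$ with $\mathbb L^J$ by Lemma 1, so that each $s\in S$ is a tuple of terms $(s_p)_{p\in J}$. The relations $R_s=\{(p,q):q\text{ occurs in }s_p\}$ form a finite monoid. Choose an idempotent $R=R_e$ in a minimal left ideal of this monoid. Let $S_0=\{s:R_s=R\}$, and let $G_0\le G$ be its group of fractions.

If $R_s=R_{s'}$, minimality gives $t$ with $tse,\,ts'e\in S_0$. Then $s^{-1}s'\in G_0$. So $G_0$ has finite index.

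For each $q$ with $(q,q)\in R$, put $J_q=\{p:(q,p)\in R\}$. The relation $R$ is transitive, and by injectivity every variable has an $R$-predecessor. So the sets $J_q$ cover $J$.

Restricting $S_0$ to the variables $J_q$ gives a semigroup $S_q$ with common right multiples. Its maps are injective and have dense image, so it is cancellative. Let $G_q$ be its group of fractions. Then $G_0$ embeds in $\prod_qG_q$. It suffices to show that each $G_q$ has a cyclic subgroup of finite index.

A substitution of finite order is a permutation of the variables. So either $G_q$ is finite, or some $t\in S_q$ has infinite order. In the second case, choose $d$ so that every variable of $J_q$ occurs in $t_q$ at depth at most $d$.

Let $s^{(1)},\dots,s^{(N)}\in S_q$ lie in different left cosets of $\langle t\rangle$. The $Nm$ elements $w=s^{(i)}t^j$, for $1\le j\le m$, are distinct. Every variable of $J_q$ occurs in $w_q$ at depth at most $d_0+md$, where $d_0$ does not depend on $m$.

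Take a common right multiple $\Delta=w\,t\,\beta^w$ of all the elements $wt$. Fix a shortest branch of $\Delta_q$ that ends in the variable $q$. For each $w$, this branch passes through a leaf of $w_q$, say with variable $p$. The subtree of $\Delta_q$ there is $(t\beta^w)_p$.

This leaf is a shallowest occurrence of $p$ in $w_q$, since otherwise the branch could be shortened. So its depth is at most $d_0+md$. Also $(p,q)\in R$, so $t_p$ contains every variable of $J_q$.

The depth of the leaf and the variable $p$ therefore determine the subtree, then $\beta^w$, and then $w$ by right cancellation. Hence $Nm\le|J|(d_0+md+1)$ for all $m$. This gives $N\le|J|d$, so $\langle t\rangle$ has finite index. ∎

### B.5 Colors and weights

Refine the graph of flats as follows. When a path enters a strongly connected part at $C_0$, fix a subgroup $A\cong\mathbb Z^k$ at $C_0$ as in Lemma 3. While the path stays in that part, record $C_0$, the current node, and the coset $\pi A$ of the path $\pi$ taken since entry.

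There are finitely many such records, and we call them *colors*. A color $\kappa$ has a vertex and a flat $C_\kappa$. We call the strongly connected components of the color graph *zones*.

Choose a representative $\rho_\kappa$ of each coset. Give an edge $u:\kappa\to\kappa'$ inside a zone the *weight* $\rho_{\kappa'}^{-1}u\rho_\kappa\in A$, written additively. Weights telescope along paths, which proves the following.

**Proposition 2.** *Two paths in a zone, both from $\kappa$ to $\kappa'$, induce the same map on $C_\kappa$ if and only if they have the same total weight.*

A reachable configuration determines a unique path of colors: its vertices are determined from the top down, and then its colors from the bottom up. The point of a cut of color $\kappa$ lies in $C_\kappa$. We obtain the rule used in the rest of the proof.

**Replacement rule.** *A stretch of the stack lying in one zone may be replaced by the label of any path with the same ends and the same weight. The new configuration is reachable and accepts the same language.*

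## C From Stacks to Counters

### C.1 Compressed stacks

Let $\varphi(y)$ be the set of pairs of colors joined by a path labeled $y$. The color of a cut $px\,|\,y$ is determined by $p$, $\varphi(x)$ and $\varphi(y)$.

Choose a morphism $\psi$ from $\Gamma^*$ to a finite monoid such that $\psi(y)$ determines:

1. $\varphi(y)$;
2. the pairs $q,q'$ such that $\varepsilon$-moves alone lead from $qy$ to $q'$ with empty stack;
3. the triples $q,q',m$ such that $qy$ can reach some $q'y'$ with $\varphi(y')=m$.

Item 3 is possible because the predecessors of a regular set of pushdown configurations form a regular set (Bouajjani, Esparza and Maler, 1997).

By Ramsey's theorem there is an $\ell$ such that every word of length $\ell$ has a factor $c^+cc^-$ whose three parts are nonempty and have the same idempotent $\psi$-image. A *block* is a word $c^+c^nc^-$, with $n\ge0$, whose three parts have this property and have length at most $\ell$.

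The $\psi$-image of a block does not depend on its exponent $n$. The cuts before and after its copies of $c$ all have one color, the *color of the block*. The word $c$ labels a loop at this color.

We represent a stack as a sequence of plain letters and blocks. Its *skeleton* is this sequence without the exponents. The state and the skeleton determine the colors of the blocks and of the cuts between items. There are four operations.

- **Fold.** In a run of at least $\ell$ plain letters, turn a factor $c^+cc^-$ into a block with exponent 1.
- **Fuse.** Given two blocks with the same $c$, add the upper exponent to the lower one. Replace the upper block by its plain letters $c^+c^-$.
- **Discard.** If the automaton is about to pop all of $c^+$ by $\varepsilon$-moves, it will pop the whole block, by item 2. Delete the block and update the state.
- **Unfold.** If the popping will instead stop inside $c^+$, test the exponent $n$. If $n=0$, make the block plain. Otherwise make $c^+$ plain, leaving the block $c\,c^{n-1}c^-$.

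One input symbol causes at most one unfolding. Repeated folding and fusing terminates: folding shortens the word obtained by setting all exponents to zero, while fusing preserves its length and removes a block.

### C.2 Copy machines

**Proposition 3.** *A copy machine recognizes $L$.*

*Proof.* After each input symbol, fold and fuse for as long as possible, fusing only blocks with the same $c$ and the same color. The replacement rule permits these fusions.

Boundedly many blocks remain, and all plain runs are shorter than $\ell$. So the skeleton fits in the finite control.

After one zero test, each new exponent is a constant plus a sum of old exponents, and the sums involve disjoint sets. Following Alur et al. (2013), keep one counter for the sum of each subset of the exponents. Each new counter is then a constant, or an old counter plus a constant. ∎

### C.3 What the absence of forks provides

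**Lemma 4.** *Suppose that $L$ has no fork. Let $\kappa,\kappa_1$ lie in one zone, and let $W$ label a path from $\kappa$ to $\kappa_1$. Let $c$ label a loop of weight $\omega_1$ at $\kappa_1$, and let $r$ be the state in the vertex of $\kappa_1$.*

*(a) If $W$ also labels a path from $\kappa$ to a color $\kappa_0$ in this zone, and $c$ labels a loop of weight $\omega_0$ at $\kappa_0$, then $\omega_0=\omega_1$.*

*(b) Let $Z$ label a path inside the zone, from $\kappa$ to a color whose vertex has state $r'$. If a single input word leads from $r\,c^nW$ to $r'Z$ for every $n$, then $\omega_1=0$.*

*Proof.* In case (b), put $\omega_0=0$. In both cases, suppose that $\delta=\omega_1-\omega_0\ne0$. Let $u=I(c)$.

In case (a), let $v_s$ push the label of a path from $\kappa_s$ back to $\kappa$, and then push $W$. In case (b), define $v_1$ in the same way. Let $v_0$ consist of the given input word, followed by the input that completes $Z$ to a loop at $\kappa$ and then pushes $W$.

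In both cases $u^nv_s$ leads from $rW$ to $rW\Lambda_s(n)$. Here $\Lambda_s(n)$ labels a loop at $\kappa$ of weight $a_s+n\omega_s$, for constants $a_s$.

Loops at $\kappa$ commute as maps, by Proposition 2. The loops $\alpha=\Lambda_1(1)\Lambda_0(0)$ and $\beta=\Lambda_1(0)\Lambda_0(1)$ differ in weight by $\delta$. So for $j\geq1$,

$$F_j=\{z\in C_\kappa:\alpha^jz=\beta^jz\}$$

is a proper flat of $C_\kappa$. Commutativity gives $F_j\subseteq F_{jk}$. By Lemma 1, the union of all the $F_j$ is a proper flat. Choose a stack $y$ whose point $z\in O\cap C_\kappa$ lies outside it.

Suppose that loops $\pi,\pi'$ at $\kappa$ differ in weight by $j\delta$, with $j\ge1$. Then $\beta^j\pi=\alpha^j\pi'$. If $\pi z=\pi'z$, commutativity would give $\pi\beta^jz=\pi\alpha^jz$, and so $z\in F_j$. Hence $\pi z\ne\pi'z$.

Put $x=I(y)I(W)$. Two words compared in the definition of a fork produce loops $\pi,\pi'$ whose weights differ by a nonzero multiple of $\delta$. Their stacks therefore give different points at the vertex of $\kappa_1$. Pushing the fixed top part of that vertex then gives different languages. So $x,u,v_0,v_1$ is a fork, a contradiction. ∎

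### C.4 Reset machines

A reset machine cannot add two exponents in one step. It must therefore keep, in advance, every sum that a later fusion might need. It also cannot subtract a discarded block from those sums. Parts (a) and (b) of Lemma 4 deal with these two problems.

**Proposition 4.** *If $L$ has no fork, it is recognized by a reset machine with nonnegative counters whose tests are equalities between two counters. If the original automaton has no $\varepsilon$-moves, zero tests suffice.*

*Proof.* We divide the compressed stack into consecutive *segments*. A pushed letter becomes a new segment, and a segment disappears once it has been popped entirely.

**Coordinates.** For a block in or above a segment $G$, its *$G$-coordinate* is $(\psi(W),c)$. Here $W$ is the stretch from the bottom of $G$ up to and including the block's $c^-$. There are finitely many coordinates.

If $G^-$ lies below $G$, the $\psi$-image of the stretch between their bottoms stays constant for as long as both exist. So the $G$-coordinate determines the $G^-$-coordinate, by a rule that does not change over time.

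**Absorption.** After each input symbol, repeat the following while possible. Find three consecutive segments $G,G',G''$, listed from the bottom up, that lie in one zone. Let $G$ absorb $G'$. Inside the enlarged $G$, fold and fuse for as long as possible, fusing only blocks with equal $G$-coordinates.

By Lemma 4(a), the loops of two such blocks have equal weights. The replacement rule therefore permits the fusion.

A path changes zone boundedly often, so boundedly many segments remain. Each has at most one block per coordinate. Its plain runs have length at most $3\ell$, even after unfolding. The segmented skeleton thus fits in the finite control.

**Tokens.** For the analysis, regard a block with exponent $n$ as holding $n$ tokens, which carry the block's coordinates. Folding creates a token, unfolding with $n>0$ destroys one, and fusing moves tokens within a segment.

When a block is discarded, its tokens become *dead*. They keep their coordinates and stay in their segment. When the top segment disappears, its dead tokens lie above all remaining segments and below all segments created later. When $G$ absorbs $G'$, it also absorbs the dead tokens between them.

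We end each absorption with a **revival**. Every dead token in $G$ that has the $G$-coordinate of a block of $G$ is added to that block. This maintains the following invariant:

$$\text{the exponent of a block in } G \text{ is the number of tokens in } G \text{ with its } G\text{-coordinate.}\tag{2}$$

**Revival preserves the language.** Consider a revived token with $G$-coordinate $(m,c)$, and the input step in which it last died. The segment $G$ already existed then. At the start of that step, the configuration above the bottom of $G$ had the form

$$p\,x'c^+c^nW,\qquad W=c^-y',\quad\psi(W)=m.$$

The input symbol $a$ led from there to $qy'$ for some state $q$. Let $r$ be the value of $\mathrm{hi}$ on the top of $c$. By item 2 in the choice of $\psi$, the input $I(x'c^+)I(p)a$ leads from $r\,c^{n'}W$ to $qy'$ for every $n'$.

The bottom letter $X$ of $G''$ was pushed after this death, because no segment lay above the block when it was discarded. Immediately after that push, the configuration above the bottom of $G$ was $\mathrm{hi}(X)Xx_0$. Here $x_0$ has the same $\psi$-image as the present contents of the enlarged $G$.

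Between these two moments, the part above the bottom of $G$ changed only by moves of the automaton and by rewritings that preserve $\psi$. Apply item 3 backward along this sequence. It shows that $qy'$ can actually reach some $\mathrm{hi}(X)Z$ with $\varphi(Z)=\varphi(Xx_0)$.

Let $\kappa$ be the present color at the bottom of $G$. Since $G''$ lies in the same zone, $Z$ labels a path from $\kappa$ inside that zone. Since $\psi(W)=m$, the word $W$ labels a path from $\kappa$ to the color of the block receiving the token. By Lemma 4(b), the loop $c$ of that block has weight zero. So the replacement rule permits the revival.

**Counters.** Keep a counter $N(G,b,k)$ for every segment $G$, coordinate $k$ and boundary $b$. Here $b$ is either the bottom of $G$ or the top of a segment at or above $G$. The counter holds the number of tokens above $b$, live or dead, whose $G$-coordinate is $k$. There are boundedly many counters, and they are updated as follows.

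- A new segment needs new counters, all equal to zero. We obtain them by resets.
- Creating or destroying a token changes some counters by one. The skeleton determines which.
- Fusing, discarding and reviving change no counter.
- Absorbing or removing a segment frees some counters.

Each input symbol causes boundedly many such operations. By (2), the test needed for unfolding is

$$N(G,\text{bottom of }G,k)=N(G,\text{top of }G,k),$$

where $G$ is the top segment. If the original automaton has no $\varepsilon$-moves, no block is ever discarded. The right-hand side is then zero. ∎

### C.5 Visibly pushdown languages

A visibly pushdown language has a deterministic automaton without $\varepsilon$-moves whose stack height is dictated by the input. For it, the proof of Proposition 4 uses only the conclusion of Lemma 4(a). We derive that conclusion from thinness alone. Together with Appendix D, this proves Corollary 1.

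It suffices to show that loops $\alpha,\beta$ of equal length at a color $\kappa$ have equal weight. This applies in particular to the two loops in the proof of Lemma 4(a).

In a visibly pushdown automaton, the leaf positions of $\tau_y(q)$ depend only on $q$ and $|y|$. For $0\le i\le N$, write

$$\alpha^N\beta^N=(\alpha^{N-i}\beta^i)(\alpha^i\beta^{N-i}).$$

The left factors all have the same length. So for $z\in C_\kappa\subseteq\mathbb L^V$, the entries of $\alpha^i\beta^{N-i}z$ are exactly the subtrees of $\alpha^N\beta^Nz$ at a set of positions independent of $i$. These subtrees are at most $|V|$ distinct languages. Hence $\alpha^i\beta^{N-i}z$ takes at most $|V|^{|V|}$ values as $i$ varies.

Apply this to each point of a finite spanning subset of $C_\kappa$. For large $N$, two of the maps $\alpha^i\beta^{N-i}$ coincide. Weights lie in a torsion-free group, so $\alpha$ and $\beta$ have equal weight. ∎

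## D From Counters to Networks

Each network has three groups of units: control, storage and sensors. The sensors report a finite view of the storage.

The control follows Minsky's (1967) construction. It has one unit for each triple of control state, input symbol and view, and exactly one unit is active. Each unit is a conjunction of $0/1$-valued affine functions of $(x_t,h_{t-1})$, so it is one threshold gate or one ReLU. Every function of the triple is linear in these units.

An instruction chosen at time $t$ is executed at time $t+1$, sensed at $t+2$ and seen by the control at $t+3$. The control remembers its last two instructions. We choose the view wide enough that it and those two instructions determine the current tests. The machine's state, and hence acceptance, is then available with no delay.

**Saturated LSTM.** A cell with $f=0$ and $\tilde c=o=1$ computes a threshold function through its input gate. Such cells provide the control and the sensors.

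Take the machine of Proposition 4, and let $K$ exceed the absolute values of all its constants. Store a counter $c$ as $\lfloor c/K\rfloor$ in a cell, keeping the remainder in the control. A cell then changes by at most one or is reset to zero. These updates are $(f,i,\tilde c)=(1,1,\pm1)$, $(1,0,1)$ and $(0,0,1)$.

The view consists of the cells and their pairwise differences, clipped to $[-5,5]$. When $g$ is the identity, linear threshold tests supply this view. When only zero tests are needed, the differences can be omitted. A rounded tanh that separates $0,\dots,5$ then suffices. This completes the proof of Theorem 1. ∎

**Linear-candidate LSTM.** Take the machine of Proposition 3, and add a counter that is always zero. Represent counter $i$ as the sum of cells $(i,j)$, all with $f=0$ and $o=1$.

Cell $(i,j)$ opens its input gate exactly when the instruction is $c_i:=c_j+d$. Its candidate is $c_j+d$, which is linear in the storage and the control. The view is each counter clipped at $2\max|d|+1$. All states are integers of size $O(n)$.

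**IRNN.** Vitányi (1985) proved that counters with unit increments and decrements, zero tests and assignments $c_i:=c_j$ can be simulated in real time on one Turing tape, using $O(\log n)$ cells in $n$ steps. One step of a copy machine is a bounded number of such operations. Splitting the tape at the head gives two stacks of height $O(\log n)$, each changed only to a bounded depth per input symbol.

Following Siegelmann and Sontag (1995), encode a stack $Y_1Y_2\cdots$ over $\{0,\dots,k-1\}$ as $s=\sum_j(2Y_j+1)b^{-j}$, where $b>2k$ is a power of two. The view is a sufficiently long top part of each stack. Different top parts give values in disjoint closed intervals, so the indicator of each is a linear combination of four ReLUs.

An instruction replaces a known top part by another. It therefore acts on $s$ by an affine map $A$. Give it the storage unit

$$\max\bigl(0,\ A(s)-M(1-e)\bigr),$$

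where $e$ indicates that the instruction was chosen and $M$ is a large constant. The new value of $s$ is the sum of these units.

All weights can be chosen dyadic, and all states have $O(\log n)$ digits. This completes the proof of Theorem 2. ∎
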